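# How Well Do Generalized Information Bottlenecks Approximate the Original?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing mutual information with a Rényi or Jeffreys correlation measure has been proposed as a route to approximate solutions of the information bottleneck (IB) problem. We determine how good this approximation is in the worst case. We grade a representation by its efficiency, the fraction it attains of the largest relevant Shannon information available at the same Shannon compression. For Gaussian variables, we show that the efficiency of the known linear solutions is bounded below uniformly in the dimension, spectrum and tradeoff parameter. We find the best constant for Jeffreys information (0.886…) and for each Rényi order $0<q<1$, as well as the best constant common to all mixtures of orders in $[0,2]$ (0.815…). For discrete variables no such constant exists. When every source letter has probability at least $1/N$, the worst-case efficiency of exact minimizers is of order $1/\ln N$ for Jeffreys information and for fixed $0<q<1$, and of order $(\ln N)/N^{q-1}$ for fixed $1<q\le2$. Sources with five letters attain these rates.

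## I. Information Bottleneck and Its Surrogates

A useful representation keeps what matters for a task and discards the rest. The IB method [1] makes this idea quantitative. Given data $X$ and a target $Y$, it selects a stochastic encoding $T$ of $X$ by minimizing

$$\mathcal L_\Omega=\Omega(T;X)-\beta\,\Omega(T;Y),\qquad \beta>0, \tag{1}$$

with $\Omega$ equal to Shannon information $I$. Closed-form solutions are rare, the main example being jointly Gaussian variables [2].

Ngampruetikorn and Schwab [3] took $\Omega$ to be Rényi or Jeffreys information and derived Gaussian solutions within the family of noisy linear encoders. In a six-dimensional example, they found that these solutions nearly trace the Shannon frontier. They suggested that changing the correlation measure may be a way to approximate the original problem.

Bottlenecks built on other measures have also been studied in their own right. Hsu *et al.* [4] and Asoodeh and Calmon [5] describe the frontiers of $f$-divergence bottlenecks, extending the convex analysis of Witsenhausen and Wyner [6]. Harremoës and Tishby [7] explain what singles out the Kullback–Leibler (KL) divergence. The closest quantitative results compare the contraction coefficients of different divergences [8–10], with factors that depend on the smallest source probability. These coefficients are the initial slopes of the frontiers. They do not tell us how an encoder that is optimal for one measure performs under another, and we know of no earlier worst-case analysis of that question.

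Here we give such an analysis. For the Gaussian solutions of Ref [3], we turn the numerical observation into a dimension-free guarantee. For discrete variables, we construct sources on which exact minimizers of Eq (1) retain a vanishing fraction of the attainable relevant information. We then prove that no source is worse, up to constant factors.

## II. Efficiency of a Representation

We use Rényi, lautum [11] and Jeffreys information,

$$I_q(X;Y)=\frac{1}{q-1}\ln \mathbb E_{P_X\otimes P_Y}\Big(\frac{dP_{XY}}{d(P_X\otimes P_Y)}\Big)^{q},$$

$$L(X;Y)=\mathrm{KL}(P_X\otimes P_Y\,\|\,P_{XY}),\qquad J=\tfrac12(I+L).$$

Let $I^{\max}(R)$ be the supremum of $I(S;Y)$ over all encodings $S$ of $X$ with $I(S;X)\le R$. We call $T$ nontrivial if $I(T;X)>0$, and define its *efficiency* as

$$\mathcal E(T)=\frac{I(T;Y)}{I^{\max}\big(I(T;X)\big)}\le1. \tag{2}$$

## III. Efficiency for Gaussian Variables

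Let $X$ and $Y$ be jointly Gaussian with nonsingular covariance, and let $\lambda_i$ be the eigenvalues of $\Sigma_{X|Y}\Sigma_X^{-1}$. We drop the irrelevant modes with $\lambda_i=1$. The encoders of Refs [2, 3] have the form $T_i=\sqrt{u_i}X_i+\xi_i$, where $X_i$ is the unit-variance projection of $X$ on the $i$th left eigenvector and $\xi$ is standard Gaussian noise. All the measures above are then sums over modes.

In this section we describe a mode by twice its extracted and relevant Shannon information,

$$x=\ln(1+u),\qquad y=\ln\frac{1+u}{1+\lambda u},\qquad \sigma(y)\equiv\frac{dy}{dx}=1-\lambda e^{y}=(1-\lambda)e^{y-x}. \tag{3}$$

We use the result of Ref [2] that $2I^{\max}(R)$ is the maximum of $\sum_iy_i$ subject to $\sum_ix_i\le2R$.

A scalar Gaussian pair with Shannon information $x/2$ has $J=(e^x-1)/2$ and $I_q=x/2+(2\bar q)^{-1}\ln(1-\bar q^2\tau)$, where $\bar q=1-q$ and $\tau=1-e^{-x}$ [3]. Up to a constant factor, each measure therefore equals $\int_0^xh$, with

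$$h_q(x)=\frac{1+\bar q\tau}{1-\bar q^2\tau},\qquad h_{\rm J}(x)=e^x. \tag{4}$$

The case $h_0=2e^x-1$ is lautum information. We also allow *mixtures* $h=\int h_q\,d\mu(q)$, with $\mu$ a probability measure on $[0,2]$. For example, $h_{\rm J}=(h_0+h_1)/2$.

Minimizing Eq (1) over the $u_i$ gives the *eigenmode solution*, which for Rényi and Jeffreys information is the solution of Ref [3]. A mode is inactive, $x_*=y_*=0$, if $\beta(1-\lambda)\le1$. Otherwise $x_*$ is the unique positive root of

$$\beta\sigma(y_*)=h(x_*)/h(y_*) \tag{5}$$

(see Appendix A). We do not assume that this solution minimizes Eq (1) among nonlinear encoders.

**Result 1.** *Consider the infimum of $\mathcal E$ over all dimensions, spectra and nontrivial eigenmode solutions.*

*(i) For Jeffreys information, lautum information and Rényi orders $0<q\le1$, it equals*

$$\kappa[h]=\inf_{z,r>0}\frac{e^z-1+r/h(z)}{e^z-e^{-r}}. \tag{6}$$

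*(ii) For Rényi orders $1<q\le2$, it is at least $(1+\frac1{8e})^{-1}>0.95$.*

*(iii) For every mixture it is at least $\kappa[h_0]\ge4/5$. By (i), $\kappa[h_0]$ is the best constant common to all mixtures.*

Evaluating Eq (6) numerically gives $\kappa[h_{1/2}]\approx0.961$, $\kappa[h_{\rm J}]\approx0.8863$ and $\kappa[h_0]\approx0.8153$. We prove (i) here and the other parts in Appendix A.

### A. The guarantee

For $0\le q\le1$, the function

$$\ln h_q=\ln(1+\bar q-\bar qe^{-x})-\ln(1-\bar q^2+\bar q^2e^{-x})$$

is nondecreasing, concave and zero at the origin. The same holds for $\ln h_{\rm J}$. In these cases,

$$1\le h(y+z)/h(y)\le h(z)\qquad(y,z\ge0). \tag{7}$$

Write $\kappa=\kappa[h]\le1$. We claim that every point $(x,y)$ on the curve of a mode satisfies

$$\kappa y\le y_*+(x-x_*)/\beta. \tag{8}$$

Summing over modes, with $\sum x\le\sum x_*$, then gives $\mathcal E\ge\kappa$.

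For an inactive mode, $\beta\sigma\le1$, so $y\le x/\beta$ and Eq (8) holds. For an active mode, set

$$z=x_*-y_*,\qquad v=e^{-z},\qquad \theta=\beta\sigma(y_*),\qquad w=1-(1-v)\,y/y_*.$$

Eqs (5) and (7) give $1\le\theta\le h(z)$. By Eq (3), $\beta\sigma$ is concave, and its chord through $y=0$ and $y=y_*$ is $\theta w/v$. The function lies above this line on $[0,y_*]$ and below it beyond $y_*$. In particular $w>0$. On either side of $y_*$,

$$\frac{x-x_*}{\beta}=\int_{y_*}^{y}\frac{dy'}{\beta\sigma(y')}\ \ge\ \frac{y_*}{1-v}\,\frac v\theta\,\ln\frac vw. \tag{9}$$

If $y>y_*$, write $w=ve^{-r}$ with $r>0$. Then

$$y=y_*\frac{e^z-e^{-r}}{e^z-1},\qquad y_*+\frac{x-x_*}{\beta}\ge y_*\frac{e^z-1+r/\theta}{e^z-1},$$

and Eq (8) follows from $\theta\le h(z)$. If $y\le y_*$, then $\beta\sigma\ge\theta\ge1$ on $[y,y_*]$. Hence $(x_*-x)/\beta\le y_*-y$, and Eq (8) holds again.

### B. Worst-case spectra

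Fix $z>0$. For each $\beta>1$, the intermediate value theorem gives a $\lambda\in(0,1)$ for which Eq (5) has the root $x_*=z$. This eigenvalue obeys

$$\beta(1-\lambda)=e^{z-y_*}h(z)/h(y_*)\le e^zh(z).$$

As $\beta\to\infty$ we thus have $\lambda\to1$, $y_*\to0$ and $\beta(1-\lambda)\to e^zh(z)$. The curve of this mode tends to $\beta y=e^zh(z)(1-e^{-x})$.

Take one such mode with $x_*=z$ and $n$ modes with $x_*=r/n$. Letting $\beta\to\infty$ and then $n\to\infty$ gives $\beta\sum y_*\to h(z)(e^z-1)+r$. A competitor that spends the whole budget $z+r$ on the first mode obtains $\beta y\to h(z)(e^z-e^{-r})$. The ratio is the expression in Eq (6), which proves (i).

## IV. Failure for Discrete Variables

We now let $X$ and $Y$ have finite alphabets, with $P(x,y)>0$ and $P(x)\ge1/N$ for all letters $x,y$. We minimize Eq (1) over all encoders with finitely many outputs. Minimizers exist: Carathéodory's theorem bounds the number of outputs needed [4, 6], and on the resulting compact set $\Omega(T;X)$ is lower semicontinuous and $\Omega(T;Y)$ is continuous.

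Let $\mathcal E_\Omega(N)$ be the infimum of $\mathcal E(T)$ over these sources, all $\beta$ and all nontrivial minimizers. From here on $N$ is large, and $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the measure $\Omega$.

**Result 2.** *For fixed $q$,*

$$\mathcal E_\Omega(N)\asymp\begin{cases}1/\ln N,&\Omega=J\ \text{ or }\ \Omega=I_q,\ 0<q<1,\\[2pt] (\ln N)/N^{q-1},&\Omega=I_q,\ 1<q\le2.\end{cases} \tag{10}$$

*For each measure there is a source, with five letters each for $X$ and $Y$, and a value of $\beta$ at which every minimizer is nontrivial and has efficiency of this order.*

This section gives the examples, and Sec V gives the matching guarantees.

### A. Linearizing the loss

An encoder is specified by $P(t)$ and the likelihood ratio $g(t,x)=P(t|x)/P(t)\in[0,N]$. The only constraints on a nonnegative $g$ are that its averages over $t$ and over $x$ equal one. The corresponding ratio for the target is $G(t,y)=\sum_xP(x|y)g(t,x)$. We write $\langle\cdot\rangle$ for the average under $P_T\otimes P_{XY}$, and define

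$$k(g)=g\ln g-g+1,\qquad f_q(g)=\frac{g^q-1-q(g-1)}{q(q-1)},\qquad f_{\rm J}(g)=(g-1)\ln g.$$

Then $I(T;X)=\langle k(g)\rangle$. With $f=f_q$ or $f_{\rm J}$, put $F(T;X)=\langle f(g)\rangle$ and $F(T;Y)=\langle f(G)\rangle$. Thus $I_q=\ln[1+q(q-1)F]/(q-1)$ and $J=F/2$.

Let $\eta(g)=(\sqrt g-1)^2$ and $K_q=N^{q-1}/\ln N$. Comparing the functions near $0$, $1$ and $\infty$ shows that on $[0,N]$,

$$\eta\le k\lesssim\eta\ln N,\qquad f_q\asymp\eta\ \ (q<1),\qquad k\lesssim f_q\lesssim K_q\,k\ \ (1<q\le2). \tag{11}$$

Let $T$ minimize Eq (1). Using another encoder $S$ with some probability, and recording which encoder was used, interpolates both values of $F$ linearly. The derivative of the loss along this path is nonnegative at $T$. Therefore, for every $S$,

$$F(T;X)-bF(T;Y)\le F(S;X)-bF(S;Y). \tag{12}$$

Here $b=\beta$ for Jeffreys information and $b=\beta\langle g^q\rangle/\langle G^q\rangle$, evaluated at $T$, for Rényi information. Jensen's inequality gives $b\le\beta$ for $q<1$ and $b\le\beta\langle g^q\rangle$ for $q>1$.

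### B. A source with names and hints

The alphabet of $X$ consists of a set $B=\{\pm1,\dots,\pm m\}$, a set $A$ of $2m$ further letters, and a letter $0$. Each letter of $A\cup B$ has probability $1/N$, and we require $p=2m/N\le1/4$. Let $C=A\cup\{0\}$. We define two labels.

* The *name* $W$ lies in $C$. If $X\in C$, then with probability $1/2$ we set $W=X$. In all other cases $W$ is a fresh sample from $P_X(\cdot\,|\,C)$.
* The *hint* $Z$ is a string of $m$ independent signs. They are all fair, except that $Z_j$ has mean $\pm\gamma$ when $X=\pm j$, where $\gamma=1-1/N$.

The pairing of letters by random signs is borrowed from lower bounds for uniformity testing [12]. The target $Y$ equals $W$ with probability $\epsilon\le1/2$ and $Z$ otherwise, the two alphabets being disjoint. Hence $F(T;Y)=\epsilon F(T;W)+(1-\epsilon)F(T;Z)$, and likewise for $I$. For $m=1$, both $X$ and $Y$ have five letters.

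Let $\bar g_B(t)$ and $\bar g_C(t)$ be the conditional averages of $g(t,\cdot)$ on $B$ and $C$, and let $\alpha=(1-p)/2$. Bayes' rule gives

$$G(t,w)=1+\alpha\,[g(t,w)-\bar g_C(t)],\qquad G(t,z)=1+\frac\gamma N\sum_{j=1}^mz_j\,[g(t,j)-g(t,-j)]. \tag{13}$$

For $T=X$, we have $G(t,w)\ge\alpha N$ when $t=w\in A$, and $G(t,z)=1\pm\gamma$ when $t\in B$. So $I(X;W)\gtrsim p\ln N$ and $I(X;Z)\asymp p$, while the entropy of the source is $H(X)\lesssim p\ln N$. Revealing $X$ with probability $R/H(X)$ shows that

$$I^{\max}(R)\gtrsim\Big(\epsilon+\frac1{\ln N}\Big)R\qquad\text{for }R\le H(X). \tag{14}$$

We next find conditions under which a minimizer ignores one label entirely. Replacing $g$ by $\bar g_B$ on $B$ gives a new encoder and lowers $F(T;X)$ by some $\Delta_B\ge0$. By Eq (13), it sets $F(T;Z)$ to zero and leaves $F(T;W)$ unchanged. Averaging on $C$ saves $\Delta_C\ge0$ and acts on the labels in the opposite way. Eq (12) therefore implies

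$$\Delta_B\le bF(T;Z),\qquad \Delta_C\le b\epsilon F(T;W). \tag{15}$$

We also need the following consequence of Eq (13), valid for any function $c(t)$:

$$\big\langle(G(t,z)-1)^2\big\rangle=\frac{\gamma^2}{N^2}\sum_{t,j}P(t)[g(t,j)-g(t,-j)]^2\le\frac2N\big\langle(g-c)^2\,1_B\big\rangle. \tag{16}$$

Taking $c=1$ and using Eq (11) with $q=2$ gives, for every encoder,

$$I(T;Z)\lesssim I(T;X)/\ln N. \tag{17}$$

### C. Jeffreys information and orders below one

For these measures $f''(g)$ is nonincreasing and $g^2f''(g)$ is nondecreasing. Hence $\alpha^2f''(\alpha g+c)\le\alpha^2f''(\alpha g)\le f''(g)$ for $c\ge0$, so $f(g)-f(\alpha g+c)$ is convex. Take $c=1-\alpha\bar g_C\ge1/2$, apply Jensen's inequality under $P_X(\cdot\,|\,C)$, and average over $t$. The result is

$$F(T;W)\le\Delta_C/(1-p)\le2\Delta_C.$$

Since $b\le\beta$, Eq (15) now shows that *every minimizer is independent of $W$ whenever $2\beta\epsilon<1$.*

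To ensure that minimizers are nontrivial, we exhibit an encoder $S$ with $\Omega(S;X)\le c_0\,\Omega(S;Y)$, where $c_0\ge1$ does not depend on $N$, $m$ or $\epsilon$.

For $q<1$, take $S=X$. Then $\langle g^q\rangle=\sum_xP(x)^{2-q}\ge(1-2p)^2$, so $I_q(S;X)\lesssim p$. Also $I_q(S;Y)\ge qF(S;Y)\gtrsim p$, from the hint.

For Jeffreys information, let $S$ output each $s\in B$ with probability $\frac121_{\{x=s\}}+N^{-2}$, and an erasure otherwise. An output $s\in B$ has probability $\asymp1/N$, with $g(s,s)\le N$ and $g(s,x)=2/(N+2)$ for $x\ne s$. These outputs contribute $O(p\ln N)$ to $J(S;X)$. The erasure has $g\in[1/4,2]$ with variance $O(p)$, and contributes $O(p)$. On the other hand, Eq (13) gives $G(s,z)=3/(N+2)$ for half of the strings $z$. Thus $J(S;Y)\gtrsim p\ln N$.

Now choose $\beta=2c_0$ and $\epsilon=1/(4\beta)$. Every minimizer has $\mathcal L_\Omega\le-\beta\,\Omega(S;Y)/2$, and hence

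$$\Omega(T;Y)\ge\Omega(S;Y)/2>0. \tag{18}$$

It is independent of $W$, so $I(T;Y)\lesssim I(T;X)/\ln N$ by Eq (17). Since $\epsilon$ is a constant, Eq (14) gives $\mathcal E(T)\lesssim1/\ln N$.

### D. Orders above one

For $1<q\le2$, Taylor's formula with $f_q''(g)=g^{q-2}$ gives

$$f_q(G)\le(G-1)^2,\qquad \Delta_B\ge\tfrac12N^{q-2}\big\langle(g-\bar g_B)^21_B\big\rangle.$$

Eq (16) then yields $F(T;Z)\le4N^{1-q}\Delta_B$. By Eq (15), *a minimizer is independent of $Z$ whenever $4b<N^{q-1}$.*

Take $m=1$ and $\beta=N^{q-1}/40$. Because $g\le1/P(x)$, every encoder has

$$\langle g^q\rangle\le\sum_xP(x)^{2-q}\le1+4N^{q-2}\le5.$$

Thus $b\le5\beta$, and the condition holds. The same bound gives $I_q(X;X)\lesssim N^{q-2}$ and $I_q\asymp F$. The name contributes $F(X;Y)\ge\epsilon\,(p/N)f_q(\alpha N)\gtrsim\epsilon N^{q-2}$.

If $\epsilon$ is a large enough constant multiple of $1/\beta$, the encoder $S=X$ therefore has negative loss, and every minimizer is nontrivial. A minimizer is independent of $Z$, so $I(T;Y)\le\epsilon I(T;X)$. Eq (14) gives $\mathcal E(T)\lesssim\epsilon\ln N\asymp(\ln N)/N^{q-1}$.

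### E. Failure at large information

For $m=1$ the source has little entropy. Taking $m=\lfloor N/8\rfloor$ shows that the failure also occurs in absolute terms.

In the setting of Sec IV C, Eq (18) now gives $I(T;Y)\gtrsim1$. For $q<1$ this uses $I\ge I_q$. For Jeffreys information it uses $G\ge1/N$, which implies $f_{\rm J}(G)\lesssim k(G)\ln N$. Eq (17) then forces $I(T;X)\gtrsim\ln N$. So *every minimizer has $I(T;Y)\le I(X;Z)\lesssim1$, although order $\ln N$ is attainable at the same compression.*

For $1<q\le2$, write $\delta=q-1$ and take $\beta=4$ and $\epsilon=N^{-\delta/2}$. Let $U=\langle g^q\rangle$ and $V=\langle G^q\rangle$ at a minimizer. The values for the encoder $S=X$ are $U_0\asymp N^\delta$ and $V_0\gtrsim\epsilon N^\delta$. Optimality and data processing give

$$U/U_0\le(V/V_0)^4\le V/V_0.$$

Hence $b\le4U_0/V_0\lesssim N^{\delta/2}$. So $T$ is independent of $Z$, and $V\le1+\epsilon U$.

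With $u=U/N^\delta\ge N^{-\delta}$, the first inequality above gives $u\lesssim(N^{-\delta/2}+u)^4\lesssim u^2+u^4$. Thus $u\gtrsim1$, and Eq (11) gives $I(T;X)\gtrsim\ln N$. By Eq (14), *every minimizer has $I(T;Y)\le N^{-\delta/2}\ln N$, although a positive constant is attainable at the same compression.*

## V. Matching Guarantees for Discrete Variables

If $f/k$ varies by at most a factor $D$ on $[0,N]$, the standard pointwise comparison of divergences [13] loses a factor $D$ in each term of the objective. This leads to the squares of the Rényi rates in Eq (10). It gives nothing for Jeffreys information, since $f_{\rm J}/k$ is unbounded near zero.

We obtain the sharp rates by testing Eq (12) against specially built competitors. For a minimizer $T$ and any encoder $S$, we prove

$$I(S;Y)\lesssim A_1\,I(T;Y)+A_2\,I(S;X)/b, \tag{19}$$

$$I(T;X)\lesssim A_3\,b\,I(T;Y). \tag{20}$$

The first inequality limits the relevant information that $T$ overlooks, and the second limits the bits it wastes. The factors are as follows.

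| Measure | $A_1$ | $A_2$ | $A_3$ | Proof |
|---|---|---|---|---|
| Rényi, $0<q<1$ | $\ln N$ | $1$ | $\ln N$ | Appendix B |
| Rényi, $1<q\le2$ | $K_q$ | $K_q$ | $1$ | Appendix C |
| Jeffreys | $1$ | $1$ | $\ln N$ | Appendix D |

If $I(S;X)\le I(T;X)$, the two inequalities give $I(S;Y)\lesssim(A_1+A_2A_3)\,I(T;Y)$. This is the lower bound in Eq (10), and it completes the proof of Result 2.

## VI. Discussion & Conclusion

The agreement observed in Ref [3] holds, in the relative sense of Result 1, for every Gaussian spectrum. It does not extend to general data. In our examples, Jeffreys information and orders below one keep the hint when the name is worth more Shannon information per extracted bit. Orders above one make the opposite choice when the hint is worth more. The contrast is strongest at $q=2$. There $h_2=1$, so the Gaussian eigenmode solution is exactly Shannon optimal, yet the discrete worst case is the poorest in Eq (10).

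Even for Gaussian variables, high efficiency does not imply a nearly minimal number of extracted bits. Take Jeffreys information and $r=e^z/2$ in Sec III B. The eigenmode solution spends $\sum x=z+e^z/2$, while spending only $z+1$ on the first mode yields more relevant information. The ratio of the two costs is unbounded.

We have not determined the best Gaussian constant for individual orders $1<q<2$, nor the constants hidden in Eq (10). Our results also concern only the quality of the surrogate solutions and leave aside the cost of computing them.

## Appendix A: Remaining Gaussian estimates

*Uniqueness in Eq (5).* For any mixture, $\phi(\tau)=h/(1-\tau)$ is a power series with coefficients $\int(1+\bar q+\dots+\bar q^{2n})\,d\mu\ge1/2$. With $c=1-\lambda$, the derivative of the loss of a mode has the sign of $\phi(\tau)/[c\,\phi(c\tau)]-\beta$. Positivity of the coefficients makes $\tau\phi'/\phi$ strictly increasing. The ratio $\phi(\tau)/[c\,\phi(c\tau)]$ therefore increases strictly from $1/c$ to infinity. This gives both the threshold and the uniqueness of the root.

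*Part (ii).* For $1<q\le2$ and $\delta=q-1$,

$$-\frac{d\ln h_q}{dx}=\frac{\delta(1-\delta)(1-\tau)}{(1-\delta\tau)(1-\delta^2\tau)}\in[0,\tfrac14],$$

because the denominator is at least $[(1-\delta)+\delta(1-\tau)]^2$. In the notation of Sec III A, this gives $v^{1/4}\le\theta\le1$.

It suffices to show $y-(x-x_*)/\beta\le(1+\frac1{8e})y_*$ for each mode. For inactive modes, and for $y\ge y_*$, this follows from $\beta\sigma\le1$. For $y<y_*$, Eq (9) gives

$$y-\frac{x-x_*}\beta\le y_*\frac{1-w+v^{3/4}\ln(w/v)}{1-v}.$$

The fraction is largest at $w=v^{3/4}$. With $a=z/4$, its value there is

$$1+\frac{1-(1-a)e^a}{e^{4a}-1}\le1+\frac{a^2e^a/2}{4ae^{2a}}\le1+\frac1{8e}.$$

*Part (iii).* By Eq (7) and the derivative bound above, every $h_q$ with $q\in[0,2]$ satisfies

$$e^{-z/4}h(y)\le h(y+z)\le h_0(z)h(y).$$

These inequalities are linear in $h$, so they hold for mixtures, and $v^{1/4}\le\theta\le h_0(z)$. With $\kappa=\kappa[h_0]$, the proof of Eq (8) is unchanged for inactive modes and for $y>y_*$. For $y\le y_*$, Eq (9) reduces the claim to

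$$\kappa(1-w)+v+v^{3/4}\ln(w/v)\le1\qquad(v\le w\le1).$$

Put $v=we^{-r}$ and use $w^{3/4}\le(1+3w)/4$. At fixed $r\ge0$ the resulting upper bound is linear in $w$, so we check the endpoints. At $w=1$ it equals $e^{-r}+re^{-3r/4}$, which is at most one since $re^{-r/2}\le1-e^{-r}$. At $w=0$ it is at most $\kappa+\frac1{3e}$. This is below one, because the choice $z=\ln2$, $r=1$ in Eq (6) gives $\kappa<0.82$.

Finally, with $H=h_0(z)$, the bound $\kappa\ge4/5$ amounts to $(H-1)/2+5r/H\ge4(1-e^{-r})$. This is immediate for $H\le5/4$. For $H\ge5/4$, minimizing over $r$ reduces it to

$$H^2-9H+10+10\ln(4H/5)\ge0.$$

The left side is positive at $H=5/4$ and at its only interior local minimum, $H=5/2$, and it tends to infinity with $H$.

## Appendix B: Guarantee for Rényi orders below one

Comparing $T$ with a constant encoder in Eq (12) gives $F(T;X)\le bF(T;Y)$. Eq (20) then follows from Eq (11).

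For Eq (19), let $g$ and $G$ be the likelihood ratios of $S$, and let $\ell=\lceil\log_2N\rceil$. Put $S_0=S$. For $1\le j\le\ell$, let $S_j$ equal $S$ when $g(S,X)>2^j$, and an erasure otherwise. The probability of no erasure is $\pi_j=\langle g\,1_{g>2^j}\rangle$.

Since $\eta(g)\le|g-1|$, we have $F(S_j;X)\lesssim\|P_{S_jX}-P_{S_j}\otimes P_X\|_1\le4\pi_j$. Also $\sum_j\pi_j\le\langle g\log_2g\;1_{g>2}\rangle\lesssim I(S;X)$. Hence

$$\sum_{j=0}^\ell F(S_j;X)\lesssim I(S;X). \tag{B1}$$

An unerased output $s$ satisfies $P_{S_j}(s)\le P(s)$ and $P_{S_jY}(s,y)\ge P(s)P(y)[G(s,y)-2^j]$. Wherever $G\ge2^{j+1}\ge4$, it follows that

$$\Big(\sqrt{P_{S_jY}(s,y)}-\sqrt{P_{S_j}(s)P(y)}\Big)^2\ge P(s)P(y)\big(\sqrt{G/2}-1\big)^2\gtrsim P(s)P(y)\,G.$$

Thus $F(S_j;Y)\gtrsim\langle G\,1_{G\ge2^{j+1}}\rangle$. On $[0,N]$ we have $k(G)\lesssim\eta(G)+\sum_{j=1}^\ell G\,1_{G\ge2^{j+1}}$, and so

$$I(S;Y)\lesssim\sum_{j=0}^\ell F(S_j;Y). \tag{B2}$$

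Eq (12) gives $F(S_j;Y)\le F(T;Y)+F(S_j;X)/b$. We sum over $j$ and use Eqs (B1) and (B2), together with $F(T;Y)\lesssim I(T;Y)$. This proves Eq (19).

## Appendix C: Guarantee for Rényi orders above one

Eq (19) follows from $F(S;Y)\le F(T;Y)+F(S;X)/b$ and Eq (11). For Eq (20), it suffices by Eq (12) to construct an encoder $T'$ with

$$F(T;X)-F(T';X)\gtrsim I(T;X),\qquad F(T;Y)-F(T';Y)\lesssim I(T;Y). \tag{C1}$$

We do so by removing part of the joint distribution of $(T,X)$ and putting it back in product form.

Let $\delta=q-1$ and $M=12^{1/\delta}$, and define

$$\omega(g)=\begin{cases}g,&g\le M,\\ g\,(M/g)^\delta\,[1+\delta\ln(g/M)],&g>M.\end{cases}$$

Then $\omega$ is nondecreasing, $\omega(g)/g$ is nonincreasing, and $\omega(g)\le g$. Let $a(t,x)=\omega(g(t,x))$. Denote its averages over $x$ and over $t$ by $a_T(t)\le1$ and $a_X(x)\le1$. Set

$$\nu=a_Ta_X/\langle a\rangle,\qquad g'=g-a+\nu.$$

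The function $g'$ is nonnegative with unit averages. It defines an encoder $T'$ with the same marginal as $T$.

*Compression.* Since $a_T,a_X\le1$, we have $\langle\nu^2\rangle\le1$, and therefore $\langle\nu^q\rangle\le1$. Also $\langle g\nu\rangle\le\langle ga_T\rangle/\langle a\rangle=1$. With $\pi=\langle g1_{g>M}\rangle$ we have $\langle a\rangle\ge1-\pi$, so

$$\langle g\nu1_{g>M}\rangle\le\min\{1,\pi/(1-\pi)\}\le2\pi.$$

Subadditivity of the $\delta$th power gives

$$g'^q\le(g-a)^q+q(g-a)^\delta\nu+\nu^q\le g^q-g^\delta a+2g\nu1_{g>M}+\nu^q.$$

Averaging, and using $\langle g-1\rangle=0$, we find

$$\langle g^q\rangle-\langle g'^q\rangle\ge\big\langle g^\delta\omega(g)-1-q(g-1)-4g1_{g>M}\big\rangle.$$

For $g\le M$ the integrand equals $q\delta f_q(g)$. For $g>M$ it is at least $6g+12\delta g\ln(g/M)$. In both cases it is $\gtrsim k(g)$, which proves the first half of Eq (C1).

*Relevance.* Let $G'$ be the target likelihood ratio of $T'$. Where $G\le2$, we have $f_q(G)-f_q(G')\le f_q(G)\lesssim k(G)$.

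Where $G>2$, the monotonicity properties of $\omega$ give $\omega(g)\le\omega(G)(1+g/G)$. Averaging under $P(x|y)$ yields $G-G'\le2\omega(G)$. By convexity,

$$f_q(G)-f_q(G')\le f_q'(G)(G-G')\le2G^\delta\omega(G)/\delta\lesssim k(G).$$

This proves the second half of Eq (C1).

## Appendix D: Guarantee for Jeffreys information

Here $b=\beta$ and $F=I+L$. A minimizer has finite loss, so $g>0$.

*Proof of Eq (19).* Draw $S$ independently of $T$ given $X$. Define $S'$ by $P_{S'|t,x}=\frac12(P_{S|x}+P_{S|t})$, so that $P_{S'|t}=P_{S|t}$. We use the pair $(T,S')$ as a competitor. The chain rule for KL divergence gives

$$F(T,S';X)-F(T;X)=I(S';X|T)+\big\langle\mathrm{KL}(P_{S|t}\,\|\,P_{S'|t,x})\big\rangle. \tag{D1}$$

By convexity, the first term is at most $I(S;X|T)\le I(S;X)$.

For the second term, let $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\mathrm{KL}(P\|Q)$. Bounding KL divergence by $\chi^2$ divergence gives

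$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\sum\frac{(P-Q)^2}{2(P+Q)}\le d^2(P,Q).$$

By the triangle inequality, $d^2(P_{S|t},P_{S|x})\le2d^2(P_{S|t},P_S)+2d^2(P_{S|x},P_S)$. The second term is thus at most $2I(S;T)+2I(S;X)\le4I(S;X)$. In total, Eq (D1) is at most $5I(S;X)$.

The same chain rule for $Y$, and the bound $k(\frac{1+g}2)\gtrsim k(g)$ for all $g\ge0$, give

$$F(T,S';Y)-F(T;Y)\ge I(S';Y|T)\gtrsim I(S;Y|T)\ge I(S;Y)-I(T;Y).$$

Substituting both estimates into Eq (12) proves Eq (19).

*Proof of Eq (20).* Let $g'$ minimize $\langle f_{\rm J}(g')\rangle$ among functions with unit averages and $0<g'\le2g$, keeping $P(t)$ fixed. A minimizer exists because $g$ is feasible and $f_{\rm J}$ diverges at zero. Let $\Delta=\langle f_{\rm J}(g)-f_{\rm J}(g')\rangle$, and let $\mathcal A$ be the set of pairs $(t,x)$ with $g'=2g$.

First-order optimality gives $\langle f_{\rm J}'(g')(g-g')\rangle\ge0$. Subtracting this quantity from $\Delta$ yields

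$$\Delta\ge\Big\langle g'k\Big(\frac g{g'}\Big)+\frac g{g'}-1-\ln\frac g{g'}\Big\rangle\ge\big\langle(\sqrt g-\sqrt{g'})^2\big\rangle+(\ln2-\tfrac12)\langle1_{\mathcal A}\rangle. \tag{D2}$$

The constraints are linear, so there are Lagrange multipliers with $f_{\rm J}'(g'(t,x))\le c_1(t)+c_2(x)$, and equality holds outside $\mathcal A$. Suppose $c_2(x)\ge c_2(\tilde x)$. Since $f_{\rm J}'$ is increasing, $g'(t,x)\ge g'(t,\tilde x)$ unless $(t,x)\in\mathcal A$. Both functions of $t$ have unit average, so

$$\sum_tP(t)\,|g'(t,x)-g'(t,\tilde x)|\le2\sum_tP(t)\,g'(t,\tilde x)\,1_{\mathcal A}(t,x).$$

Adding to the right side the same term with $x$ and $\tilde x$ exchanged makes the bound valid for every pair. Averaging over independent $x$ and $\tilde x$ and using Jensen's inequality gives $\langle|g'-1|\rangle\le4\langle1_{\mathcal A}\rangle$. With Eqs (11) and (D2),

$$\frac{I(T;X)}{\ln N}\lesssim\langle\eta(g)\rangle\le2\big\langle(\sqrt g-\sqrt{g'})^2\big\rangle+2\langle|g'-1|\rangle\lesssim\Delta. \tag{D3}$$

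It remains to bound $\Delta$. The target likelihood ratio of $g'$ satisfies $G'\le2G$. Where $G\ge1/2$, we have $f_{\rm J}(G)-f_{\rm J}(G')\le f_{\rm J}(G)\lesssim k(G)$. Where $G<1/2$, we use that $f_{\rm J}$ decreases on $(0,1]$:

$$f_{\rm J}(G)-f_{\rm J}(G')\le f_{\rm J}(G)-f_{\rm J}(2G)=G\ln(1/G)+(1-2G)\ln2\lesssim k(G).$$

Eq (12) therefore gives $\Delta\lesssim\beta I(T;Y)$. Together with Eq (D3), this proves Eq (20).
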